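# A short proof of strong consistency of wavelet estimators for errors-in-variables regression

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of Guo and Liu's strong consistency theorems for wavelet estimators in errors-in-variables regression. We first prove one theorem for a general smoothing kernel. Then we show that the correction for a Fourier-oscillating noise only adds distant translates to the estimated function, so that oscillating and non-oscillating noises need a single argument. Finally, we deduce both wavelet theorems and their kernel counterparts. The same proof shows that the Meyer scaling function works for oscillating noises.

**Keywords** Errors-in-variables · Fourier-oscillating noise · Lebesgue point · Strong consistency · Wavelets

## 1 Introduction

We consider i.i.d. observations $(W_l,Y_l)\in\mathbb R^d\times\mathbb R$, $l=1,\dots,n$, generated by

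$$Y_l=m(X_l)+\varepsilon_l,\qquad W_l=X_l+\delta_l. \tag{1}$$

Here $X_l,\varepsilon_l,\delta_l$ are independent, $E\varepsilon_l=0$, and $X_l,\delta_l$ have densities $f_X,f_\delta$, the latter being known. To recover $m$, one estimates $p:=mf_X$ and $f_X$ and takes the quotient. Fourier transforms are written $f^{ft}(t)=\int f(x)e^{it\cdot x}\,dx$.

Fan and Truong (1993) obtain convergence rates for a kernel estimator of this type, and Meister (2009) proves its strong consistency at continuity points when $d=1$. Both require $f_\delta^{ft}$ to have no zeros. Delaigle and Meister (2011) treat Fourier-oscillating noises, such as the uniform one, for which $f_\delta^{ft}$ has equally spaced zeros.

Guo and Liu (2017) prove strong consistency of wavelet estimators at Lebesgue points, in every dimension and for both kinds of noise. They bound the random error by expanding a fourfold sum of fourfold integrals, following Meister; such an expansion also appears in Thiam (2026). For the bias, they show that each empirical coefficient is unbiased and apply the convergence theorem of Kelly et al. (1994). Unbiasedness needs an $L^2$ approximation in the non-oscillating case. In the oscillating case it needs a reconstruction formula on an enlarged cube and a compactly supported wavelet.

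Our proof dispenses with unbiasedness. In every case, the mean of the estimator is a smoothing of one fixed integrable function $q$, and $q=p$ near the point of interest. The random error is bounded by a single integral. Besides textbook integration theory and Fourier inversion, we use only the basic properties of the Meyer and Daubechies functions listed in Sect. 2.

Several ingredients have earlier sources. Belomestny and Goldenshluger (2021) and Goldenshluger and Kim (2021) handle zeros of $f_\delta^{ft}$ by truncated series when estimating a smooth univariate density. Distant translates occur in the bias bound of the latter paper, and these works are the closest to Sect. 3. Wavelet projections are treated as kernels by Kelly et al. (1994) and, for model (1), by Chichignoud et al. (2017). Bounding a deconvolution error by an integral of the empirical characteristic function is classical (cf. Liu and Taylor 1989). Our contribution is the reduction of all of Guo and Liu's cases to one elementary argument.

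Section 2 states their wavelet theorems and proves the general result. Section 3 checks its hypothesis for oscillating noises, and Sect. 4 applies it to wavelet and kernel estimators. Section 5 contains concluding remarks.

We write $A\lesssim B$ if $A\le CB$ with $C$ independent of $n$ and of the running variables, and $A\sim B$ if $A\lesssim B\lesssim A$. Bounds involving $n$ are meant for large $n$. Unmarked integrals are over $\mathbb R^d$.

## 2 An extension of Guo–Liu's Theorem

We begin with the estimators. Let $\varphi_0$ be the Meyer scaling function with $\varphi_0^{ft}\in C^\infty$, or the Daubechies scaling function $D_{2N}$ with $N$ large. The following facts are standard (Meyer 1992; Daubechies 1992).

- In both cases, $\varphi_0$ is real and continuous, decays faster than any power, has integral $1$, and has orthonormal integer translates.
- For the Meyer function, $\operatorname{supp}\varphi_0^{ft}\subset[-4\pi/3,4\pi/3]$.
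- For $D_{2N}$ and any given $\alpha\ge0$, $\int_{\mathbb R}(1+|t|)^\alpha|\varphi_0^{ft}(t)|\,dt<\infty$ once $N$ is large enough.

Put $\varphi(x)=\prod_{s=1}^d\varphi_0(x_s)$, $\varphi_{j,k}(x)=2^{jd/2}\varphi(2^jx-k)$ and

$$\Phi_n(t)=\frac1n\sum_{l=1}^nY_le^{it\cdot W_l}.$$

Given a level $j=j_n$ and a trigonometric polynomial $\xi$, define

$$p_n(x)=\sum_{k\in\mathbb Z^d}\hat\gamma_{j,k}\varphi_{j,k}(x),\qquad
\hat\gamma_{j,k}=\frac1{(2\pi)^d}\int\frac{\xi(t)\Phi_n(t)}{f_\delta^{ft}(t)}\,\overline{\varphi_{j,k}^{ft}(t)}\,dt. \tag{2}$$

Throughout, $f_{X,n}$ denotes $p_n$ with every $Y_l$ replaced by $1$, and $\hat m_n=p_n/f_{X,n}$.

For non-oscillating noises, $\xi=1$. For oscillating ones, take $\lambda_s>0$ and integers $v_s,J_s\ge0$, and write $Q(z)=\prod_s(z_s-1)^{v_s}=\sum_{k\in\mathbb Z^d}Q_kz^k$ in multi-index notation. The matrix $\Gamma=(Q_{k'-k})_{0\le k,k'\le J}$ is triangular in lexicographic order, with diagonal $\pm1$. Guo and Liu take the first row $\eta$ of $\Gamma^{-1}$ and set

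$$\xi(t)=Q(z)\sum_{0\le k\le J}\eta_kz^k,\qquad z_s=e^{2\pi it_s/\lambda_s}. \tag{3}$$

Recall that $x$ is a Lebesgue point of $f$ if $r^{-d}\int_{|y-x|\le r}|f(y)-f(x)|\,dy\to0$ as $r\to0$. Let $\Lambda$ be the set of common Lebesgue points of $p$ and $f_X$ at which $f_X\ne0$. The result to be proved is the following (Guo and Liu 2017, Theorems 4 and 5).

**Theorem 1** *In model (1), let $p\in L^1(\mathbb R^d)$ and $E|Y_1|^4<\infty$. Then $\hat m_n(x)\to m(x)$ almost surely for each $x\in\Lambda$, in both of the following cases.*

*(a) $F:=f_\delta^{ft}$ has no zeros, $\varphi_0$ is the Meyer function, $\xi=1$, and $j=\lfloor\log_2(3R_n/(4\pi))\rfloor$, where*

$$R_n\to\infty,\qquad R_n^d\max_{t\in[-R_n,R_n]^d}|F(t)|^{-1}\lesssim n^{1/6}. \tag{4}$$

*(b) $f_X$ vanishes outside $[a,b]^d$ and, for some $\alpha_s\ge0$,*

$$|f_\delta^{ft}(t)|\gtrsim\prod_{s=1}^d|\sin(\pi t_s/\lambda_s)|^{v_s}(1+|t_s|)^{-\alpha_s}. \tag{5}$$

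*Here $\varphi_0=D_{2N}$ with $N$ large, $\xi$ is given by (3) with $J_s\ge(b-a)\lambda_s/(2\pi)$, and $2^{j\sum_s(1+\alpha_s)}\sim n^{1/6}$.*

In (a), Guo and Liu write $1/h_n$ for $R_n$. Such a sequence exists for every continuous $F$ without zeros. Indeed, each fixed integer $R\geq1$ eventually satisfies $R^d\max_{[-R,R]^d}|F|^{-1}\le n^{1/6}$, so the largest such $R\le n$ will do.

In (b), they also assume $f_X,p\in L^2(\mathbb R^d)$ and choose $J_s=\lceil(b-a+4N-2)\lambda_s/(2\pi)\rceil$. They omit from (2) the terms whose support misses $[a,b]^d$, which changes nothing on $\Lambda\subset[a,b]^d$.

To treat both cases together, consider a real kernel $G(u,y)$ on $\mathbb R^d\times\mathbb R^d$ such that, for some $\rho\in L^1(\mathbb R^d)$,

$$\int G(u,y)\,dy=1,\qquad |G(u,y)|\lesssim(1+|u-y|)^{-d-1},\qquad |[G(u,\cdot)]^{ft}(t)|\lesssim\rho(t). \tag{6}$$

Let $g_{h,x}(y)=h^{-d}G(x/h,y/h)$, so that $|g_{h,x}^{ft}(t)|\lesssim\rho(ht)$. The next lemma is classical (cf. Stein and Shakarchi 2005, Chap. 3). We prove it with one integral in place of the usual dyadic sum.

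**Lemma 1** *If $x$ is a Lebesgue point of $q\in L^1(\mathbb R^d)$, then $\int g_{h,x}\,q\to q(x)$ as $h\to0$.*

*Proof* The function $A(r)=r^{-d}\int_{|y-x|\le r}|q(y)-q(x)|\,dy$ tends to $0$ as $r\to0$. Since also $A(r)\lesssim r^{-d}\|q\|_1+|q(x)|$, it is bounded on $(0,\infty)$. Insert

$$(1+|u|)^{-d-1}\le(d+1)\int_1^\infty I_{\{|u|\le r\}}\,r^{-d-2}\,dr$$

into (6) and integrate first in $y$. This gives

$$\Big|\int g_{h,x}\,q-q(x)\Big|\le\int|g_{h,x}(y)|\,|q(y)-q(x)|\,dy\lesssim\int_1^\infty A(hr)\,\frac{dr}{r^2}.$$

The last integral tends to $0$ by dominated convergence. □

For a positive sequence $h_n\to0$, our general estimator is

$$p_n(x)=\frac1{(2\pi)^d}\int\frac{\xi(t)\Phi_n(t)}{f_\delta^{ft}(t)}\,\overline{g_{h_n,x}^{ft}(t)}\,dt. \tag{7}$$

We call $\xi$ *admissible* for a closed set $\Omega$ if

$$\xi(t)=1+\sum_{\tau\in T}c_\tau e^{it\cdot\tau},$$

where $T$ is finite, the $c_\tau$ are real, and $(\Omega+\tau)\cap\Omega=\emptyset$ for all $\tau\in T$. In particular, $\xi=1$ is admissible for $\Omega=\mathbb R^d$.

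**Theorem 2** *In model (1), let $p\in L^1(\mathbb R^d)$, $E|Y_1|^4<\infty$ and $f_\delta^{ft}\ne0$ almost everywhere. Suppose that $f_X$ vanishes outside a closed set $\Omega$ for which $\xi$ is admissible, that $G$ satisfies (6), and that*

$$\int w_n(t)\,dt\lesssim n^{1/6},\qquad w_n(t):=\rho(h_nt)\,\big|\xi(t)/f_\delta^{ft}(t)\big|. \tag{8}$$

*Then, with probability one, the estimator defined by (7) satisfies $\hat m_n(x)\to m(x)$ for all $x\in\Lambda$.*

*Proof* The function $f_{X,n}$ is $p_n$ for the model with $m=1$ and $\varepsilon_l=0$. So we only need to show that $p_n\to p$ on $\Lambda$ almost surely.

*The mean.* Put $q=p+\sum_{\tau\in T}c_\tau\,p(\cdot-\tau)\in L^1(\mathbb R^d)$. Independence in (1) gives $E\Phi_n=p^{ft}f_\delta^{ft}$, and $\xi p^{ft}=q^{ft}$. Since $q$ and $g_{h_n,x}^{ft}$ are integrable, Fubini's theorem and Fourier inversion yield

$$Ep_n(x)=\frac1{(2\pi)^d}\int q^{ft}\,\overline{g_{h_n,x}^{ft}}=\int q\,g_{h_n,x}.$$

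A point $x\in\Lambda\subset\Omega$ lies outside the finitely many closed sets $\Omega+\tau$. Hence $q=p$ near $x$, and Lemma 1 gives $Ep_n(x)\to p(x)$.

*The random error.* For real, centered, i.i.d. variables $Z_l$ with finite fourth moment,

$$E\Big(\sum_{l=1}^nZ_l\Big)^4=nEZ_1^4+3n(n-1)(EZ_1^2)^2, \tag{9}$$

as in Cantelli's proof of the strong law. Applied to real and imaginary parts, (9) gives $\|\Phi_n(t)-E\Phi_n(t)\|_{L^4(P)}\lesssim n^{-1/2}$ uniformly in $t$. By (7),

$$\sup_x|p_n(x)-Ep_n(x)|\lesssim D_n:=\int w_n(t)\,|\Phi_n(t)-E\Phi_n(t)|\,dt.$$

Minkowski's integral inequality and (8) give $\|D_n\|_{L^4(P)}\lesssim n^{-1/3}$. Thus $E\sum_{n\ge n_0}D_n^4<\infty$ for some $n_0$, and $D_n\to0$ almost surely. □

**Remark 1** The condition $EY_1^2<\infty$ is enough. Let $D_n'$ be $D_n$ with each $Y_l$ replaced by $Y_l'=Y_lI_{\{|Y_l|\le\sqrt n\}}$. In (9) we now have $EZ_1^2\lesssim1$ and $EZ_1^4\lesssim n$, so $D_n'\to0$ almost surely as before. Since $|Y_l-Y_l'|\le n^{-1/2}Y_l^2$, the strong law gives

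$$|D_n-D_n'|\lesssim n^{-1/3}\Big(\frac1n\sum_{l=1}^nY_l^2+EY_1^2\Big)\to0\quad\text{almost surely}.$$

## 3 Admissibility with Fourier-oscillating noises

Oscillating noises require only the following observation.

**Lemma 2** *If $J_s\ge(b-a)\lambda_s/(2\pi)$ for all $s$, then the function $\xi$ in (3) is admissible for $[a,b]^d$, and*

$$|\xi(t)|\lesssim\prod_{s=1}^d|\sin(\pi t_s/\lambda_s)|^{v_s}. \tag{10}$$

*Proof* For $0\le k\le J$, the coefficient of $z^k$ in (3) is $(\eta\Gamma)_k$, which is $1$ for $k=0$ and $0$ otherwise. Every remaining monomial has $k_s>J_s$ for some $s$. Its frequency $\tau$ therefore has $\tau_s=2\pi k_s/\lambda_s>b-a$, which proves admissibility. The bound (10) follows from $|z_s|=1$ and $|z_s-1|=2|\sin(\pi t_s/\lambda_s)|$. □

**Remark 2** No matrix has to be inverted to compute $\xi$. Comparing coefficients in $Q\cdot(1/Q)=1$ shows that the Taylor coefficients of $1/Q$ solve $\eta\Gamma=(1,0,\dots,0)$. Hence

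$$\eta_k=\prod_{s=1}^d(-1)^{v_s}\binom{v_s+k_s-1}{k_s}.$$

Up to sign, the factors are the coefficients used by Belomestny and Goldenshluger (2021).

## 4 Consistency for wavelet and kernel estimators

It remains to verify (6) and (8). The following properties of the projection kernel are well known (cf. Meyer 1992; Kelly et al. 1994), and we check them directly.

**Lemma 3** *The kernel $G(u,y)=\sum_{k\in\mathbb Z^d}\varphi(u-k)\varphi(y-k)$ satisfies (6) with $\rho=|\varphi^{ft}|$.*

*Proof* Put $\theta(u)=(1+|u|)^{d+1}|\varphi(u)|$. By rapid decay, $\sum_k\theta(u-k)\lesssim1$. Since $1+|u-y|\le(1+|u-k|)(1+|y-k|)$,

$$(1+|u-y|)^{d+1}|G(u,y)|\le\sum_k\theta(u-k)\theta(y-k)\lesssim1.$$

Also $|[G(u,\cdot)]^{ft}|\le|\varphi^{ft}|\sum_k|\varphi(u-k)|\lesssim|\varphi^{ft}|$. Finally, $S(u):=\int G(u,y)\,dy=\sum_k\varphi(u-k)$ is continuous and $\mathbb Z^d$-periodic. Periodization and orthonormality give

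$$\int_{[0,1]^d}S=\int\varphi=1,\qquad\int_{[0,1]^d}S^2=\int\varphi S=1.$$

Hence $\int_{[0,1]^d}(S-1)^2=0$, and $S\equiv1$. □

*Proof of Theorem 1* Take $G$ from Lemma 3 and $h_n=2^{-j}\to0$. Then $g_{h_n,x}=\sum_k\varphi_{j,k}(x)\varphi_{j,k}$. As soon as $\int w_n<\infty$, we may integrate term by term, so (7) is the estimator (2). The function $\xi$ is admissible, with $\Omega=\mathbb R^d$ in (a) and with $\Omega=[a,b]^d$ in (b). By Theorem 2, only (8) is left to check.

In case (a), $\rho$ is bounded and $\rho(h_nt)$ vanishes outside $[-R_n,R_n]^d$. Therefore

$$\int w_n\lesssim R_n^d\max_{[-R_n,R_n]^d}|F|^{-1}\lesssim n^{1/6}. \tag{11}$$

In case (b), (5) and (10) give

$$\int w_n\lesssim\prod_{s=1}^d\int_{\mathbb R}(1+|t|)^{\alpha_s}|\varphi_0^{ft}(2^{-j}t)|\,dt\lesssim2^{j\sum_s(1+\alpha_s)}\lesssim n^{1/6}.\qquad\square$$

This completes the proof of both wavelet theorems. The argument also covers Guo and Liu's kernel estimators.

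**Example 1** Let $K(u)=C\prod_s[2u_s^{-1}\sin(u_s/2)]^{d+1}$, normalized by $\int K=1$. Then

$$|K(u)|\lesssim\prod_s(1+|u_s|)^{-d-1}\le(1+|u|)^{-d-1}.$$

Moreover, $K^{ft}$ is a positive multiple of the $(d+1)$-fold convolution power of $I_{[-1/2,1/2]^d}$, so it is bounded and supported in $[-\frac{d+1}2,\frac{d+1}2]^d$. Thus $G(u,y)=K(u-y)$ satisfies (6) with $\rho=K^{ft}$, and (7) becomes

$$p_n(x)=\frac1{(2\pi)^d}\int e^{-it\cdot x}K^{ft}(h_nt)\,\frac{\xi(t)\Phi_n(t)}{f_\delta^{ft}(t)}\,dt. \tag{12}$$

**Theorem 3** *In model (1), let $p\in L^1(\mathbb R^d)$, $E|Y_1|^4<\infty$ and*

$$f_\delta^{ft}(t)=F(t)\prod_{s=1}^d\sin^{v_s}(\pi t_s/\lambda_s),$$

*where $F$ is continuous and has no zeros. If all $v_s$ are zero, take $\xi=1$. Otherwise, assume that $f_X$ vanishes outside $[a,b]^d$ and take $\xi$ as in Lemma 2. Let $R_n$ satisfy (4). Then, with probability one, $\hat m_n(x)\to m(x)$ for all $x\in\Lambda$, for each of the following:*

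*(i) the Meyer estimator (2) with $j=\lfloor\log_2(3R_n/(4\pi))\rfloor$;*

*(ii) the kernel estimator (12) with $h_n=(d+1)/(2R_n)$.*

*Proof* By (10), $|\xi/f_\delta^{ft}|\lesssim|F|^{-1}$ almost everywhere. In both cases, $\rho$ is bounded and $\rho(h_nt)$ vanishes outside $[-R_n,R_n]^d$. So (11) holds and Theorem 2 applies. □

**Remark 3** Guo and Liu turn to Daubechies functions for oscillating noises because asymptotic unbiasedness seemed hard to obtain with the Meyer function. Part (i) shows that the Meyer function suffices. Part (ii) gives their Theorems 2 and 3, with the bandwidth scaling explained in Sect. 5. It does not need the assumptions $f_X,p\in L^2$ and $f_X^{ft},p^{ft}\in L^1$ of their Theorem 3.

## 5 Concluding remarks

Theorem 1 has been proved for Guo and Liu's own estimators and resolution levels. The proof gives somewhat more: no $L^2$ assumption on $f_X$ or $p$ is used, one null set serves all points of $\Lambda$, and a second moment of $Y_1$ suffices by Remark 1.

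The factor $(d+1)/2$ in Theorem 3(ii) deserves a comment, although it does not affect the wavelet theorems. Guo and Liu state their kernel results with $h_n=1/R_n$. However, the passage from their (13) to their (14) needs a bound on the whole support of $K^{ft}(h_n\cdot)$, which is what our scaling provides. The two choices agree for $d=1$. The following example shows that the factor cannot be dropped in general.

Let $d=3$, $m=0$, $\xi=1$, and let $X_l,\delta_l,\varepsilon_l$ be standard normal. Take $R_n^2=(\ln n)/10$ and $h_n=1/R_n$. Then (4) holds, since $R_n^3n^{3/20}\le n^{1/6}$ for large $n$. We have

$$\hat m_n(0)=\frac{\sum_l\varepsilon_lL_n(W_l)}{\sum_lL_n(W_l)},\qquad L_n(y)=\frac1{(2\pi)^3}\int\cos(t\cdot y)K^{ft}(h_nt)e^{|t|^2/2}\,dt.$$

The function $K^{ft}$ is nonnegative, and positive on $(-2,2)^3$. The region $|h_nt|^2\ge11$ therefore gives $M_n:=L_n(0)=\max|L_n|\gtrsim n^{11/20}$. Also $L_n(y)\ge M_n/2$ for $|y|\le h_n/4$. Hence $\sigma_n^2:=EL_n(W_1)^2\gtrsim h_n^3M_n^2\gtrsim n$.

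The variable $\sum_lL_n(W_l)^2/(n\sigma_n^2)$ has mean $1$ and variance at most $M_n^2/(n\sigma_n^2)\lesssim(nh_n^3)^{-1}\to0$. Since $|EL_n(W_1)|\le\|K\|_1\|f_X\|_\infty$, we also have $E(\sum_lL_n(W_l))^2\lesssim n\sigma_n^2$. Consequently,

$$V_n:=\Big(\sum_lL_n(W_l)\Big)^2\Big/\sum_lL_n(W_l)^2$$

is bounded in probability. Conditioning on the $W_l$ shows that $V_n\hat m_n(0)^2$ has the $\chi^2_1$ distribution for every $n$. So $\hat m_n(0)$ does not converge to $m(0)=0$, even in probability.

Finally, our argument uses the linearity of $p_n$ in $\Phi_n$. It does not address the thresholding estimators discussed at the end of Guo and Liu's paper.
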